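# Classification Noise Is Harmless Relative to Oracles of Bounded Arity

Claude

*Autonomous unpublished manuscript*

**Keywords:** Concept learning, probably approximately correct learning, classification noise, relativization, cryptographic limitations

**Abstract.** Can random errors in the labels turn a feasible learning problem into an infeasible one? Angluin and Laird posed this question in 1988. The answer is yes if learning parities with noise is hard, but that assumption is itself an instance of the question. We show that several of the strongest general assumptions of cryptography cannot replace it in any proof that relativizes. We construct an oracle relative to which one-way functions, public-key encryption, witness encryption, and fully homomorphic encryption for ordinary Boolean circuits all exist. Relative to the same oracle, every class that is *pac*-identifiable in polynomial time remains so at every classification noise rate below one half. The result follows from a single procedure that makes any learner tolerate noise. It works for a family of random oracles that also decide PSPACE, and its cost depends on their *arity*, the number $k$ of hidden values that one operation may inspect together. The running time is a polynomial of degree $O(k)$. A degree linear in $k$ is necessary, and arity that grows without bound can make noise infeasible.

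## 1. Introduction

A learning algorithm is usually designed for correct data and adapted to noisy data afterwards. Angluin and Laird (1988) introduced the model of random classification noise and carried out such an adaptation for $k$-CNF formulas. Their main open question was whether there is a domain in which no efficient adaptation exists.

Parity functions are believed to be such a domain. But the hardness of learning parities with noise is an assumption, and it says that this particular domain answers the question. Other distinctions between learning models have been derived from assumptions that do not mention learning, often from the existence of one-way functions alone. One would expect the same to be possible here.

We show that it is not possible by relativizing methods, even from much stronger assumptions. We define a family of random oracles, each of which also decides PSPACE, and a parameter of these oracles called arity. The following statements hold with probability one over the choice of oracle.

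- If the arity is bounded, every efficiently identifiable class is efficiently identifiable with classification noise (Theorem 1).
- One oracle of arity one provides one-way functions, public-key encryption, witness encryption, and fully homomorphic encryption for circuits without oracle gates (Theorem 2).
- At arity $k$, tolerating noise costs a polynomial of degree $O(k)$ (Theorem 3). For some oracles it costs degree $\Omega(k)$, and for some oracles of unbounded arity it is infeasible (Theorem 4).

The rest of this section gives the learning criterion, an example that shows the difficulty, and the relation to earlier work.

### 1.1 Identification with and without noise

A *concept class* specifies, for each $n$, a set of functions $f:\{0,1\}^n\to\{0,1\}$. Each has a name of polynomial length from which it can be evaluated in polynomial time. An example of the target $f$ is a pair $(x,f(x))$, where $x$ is drawn from an unknown distribution $D$. The error of a hypothesis $f'$ is $\operatorname{err}(f')=\Pr_D[f'(x)\ne f(x)]$.

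Following Valiant (1984), the class is *efficiently pac-identifiable* if some algorithm, for all $f$ and $D$, names a concept of error at most $\epsilon$ with probability at least $1-\delta$, in time polynomial in $n$, $1/\epsilon$ and $1/\delta$.

Under classification noise, each label is reversed independently with an unknown probability $\eta$. The learner is told a bound $\eta_b$ with $\eta\le\eta_b<1/2$, and we write
$$\theta=1-2\eta_b .$$
The class is *efficiently pac-identifiable with noise* if the same criterion can be met from these examples, in time polynomial also in $1/\theta$.

Relative to an oracle, both the learner and the evaluation algorithm may make queries. The class and the distribution may depend on the oracle in any way. In particular, $D$ need not be efficiently samplable. For convenience we let algorithms draw uniformly from any given range of integers.

### 1.2 An example: Hiding a key in the labels

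The usual way to separate two learning models is to let the target be a pseudorandom function on part of the domain. Its key is written on the rest, in a form that only one kind of learner can read.

Suppose each bit of the key is the label of one frequent instance. Then a majority vote removes the noise. Suppose instead that the labels are parities of the key. Then the key is protected only if learning noisy parities is hard, and a learner with a PSPACE oracle finds it by minimizing disagreements.

The remaining hope is to use cryptography in the encoding itself. The noise-free learner might derive a first key from some labels, use it to decrypt parts of the instances, combine these with further labels, and so on. Now a PSPACE oracle is of no obvious help. A noisy sample has exponentially many plausible corrections, and each leads to different queries to the cryptographic oracle. Our task is to judge all these corrections with polynomially many queries.

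### 1.3 Related research

Kearns (1998) showed that every learner that uses only statistical queries tolerates classification noise. His method does not cover all learners, and Blum, Kalai, and Wasserman (2003) showed that it does not even cover all noise-tolerant ones. Blum, Furst, Kearns, and Lipton (1993) proposed the hardness of noisy parities as a cryptographic assumption.

One-way functions separate *pac*-learning from mistake-bounded learning (Blum, 1994). They also yield polynomial gaps in sample complexity, with and without noise (Decatur, Goldreich, & Ron, 1999). We know of no published oracle relative to which one-way functions exist and all efficient learning tolerates classification noise.

Oracle barriers in cryptography go back to Impagliazzo and Rudich (1989), whose idea of learning the frequently asked queries we use. Garg, Mahmoody, and Mohammed (2017) used oracles for witness encryption and homomorphic encryption in barriers to obfuscation. The closest result involving noise is that of Garg, Gunn, and Wang (2025), who rule out black-box pseudorandom codes tolerating a constant error rate. Their barrier holds for all the "crypto oracles" of Lin, Mook, and Wichs (2025). Theorem 4 shows that for our question some restriction on the oracle is unavoidable. Its construction releases a secret on sufficiently clean input, an idea used by Ishai, Korb, Lou, and Sahai (2022) for wiretap coding. Peikert (2006) showed a related hardness of error correction in generic groups.

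Several of our tools are standard. We turn a distinguisher into a predictor by the hybrid argument of Yao (1982), as in the connection between refutation and learning (Vadhan, 2017; Kothari & Livni, 2018). We improve a forecast until it passes a family of tests, as do Trevisan, Tulsiani, and Vadhan (2009) and Dwork, Kim, Reingold, Rothblum, and Yona (2021). We handle dependence on the oracle by taking high moments (Impagliazzo & Kabanets, 2010; Chung, Guo, Liu, & Qian, 2020). The new ingredient is the *audit* of Sections 3 and 4, which tests all labelings of a sample using one set of queries.

## 2. Oracles of bounded arity

### 2.1 A simple oracle model

Imagine a clerk who will seal any message in an envelope. Under published rules, the clerk will also look inside a few envelopes and announce some function of what they contain. The arity is the number of envelopes the clerk may look into at once.

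Formally, the *hidden state* is $\omega=(\pi,G,H)$, with all the following choices independent.

- For each $\lambda\ge1$, $\pi$ restricts to a uniformly random injection $\{0,1\}^\lambda\to\{0,1\}^{3\lambda}$. We call $h=\pi(v)$ an *envelope* and $v$ its *content*.
- For each pair of strings, the *cell* $G(h,\nu)$ holds a uniform bit.
- For each pair of strings, the cell $H(h,z)$ holds a uniform string of length $|h|$.

There are four *instructions*. In them $F$ is an ordinary Boolean circuit, and the lengths of $h,h_1,h_2,\dots$ are positive multiples of three.

- $\mathrm{SEAL}(v)$ returns $\pi(v)$.
- $\mathrm{PEEK}(F;h_1,\dots,h_j)$ reports which of the $h_i$ are envelopes. If all are, it also returns the value of $F$ on their contents.
- $\mathrm{MASK}(h,z)$ reports whether $h$ is an envelope. Here $z$ encodes a circuit $F$, strings $\nu_1,\dots,\nu_j$, and arbitrary padding. If $h$ is an envelope, the instruction returns $\nu=H(h,z)$ and the bit $G(h,\nu)\oplus F(G(h,\nu_1),\dots,G(h,\nu_j))$.
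- $\mathrm{UNMASK}(v,\nu)$ executes $\mathrm{SEAL}(v)$ and also returns $G(\pi(v),\nu)$.

The last two are needed only for homomorphic encryption.

An *interface* is a deterministic polynomial-time program $M$ that may execute instructions and ask for the truth of quantified Boolean formulas. It has *arity $k$*, where $k\ge1$, if every PEEK it executes has $j\le k$. There is no restriction on $j$ in MASK.

The oracle $O(M,\omega)$ decides quantified Boolean formulas and executes SEAL, MASK and UNMASK on request. It also runs $M$ on any given input, and returns the output together with the list of all instructions executed and their results. Thus $M$ controls which PEEK instructions are allowed, but keeps no secrets of its own.

**Theorem 1** Let $M$ be an interface of bounded arity. For almost every $\omega$, every class that is efficiently *pac*-identifiable relative to $O(M,\omega)$ is efficiently *pac*-identifiable with noise relative to $O(M,\omega)$. The same holds when both notions are restricted to any family of distributions.

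The proof occupies Sections 3 and 4.

### 2.2 Tables

A computation *touches* three kinds of *location*: a string $v$ that it seals, a string $h$ that it submits as an envelope to PEEK or MASK, and a cell that one of its instructions reads. The list of instructions and results determines the locations touched.

Each touched location contributes one *fact*. This is either "$\pi(v)=h$," or "$h$ is not an envelope," or the value of a cell. The set of these facts is the *table* of the computation. It may include contents and cell values that the computation did not see. A string or cell that occurs in a table is *listed*.

Once the coins of a computation are fixed, it has a given table $\rho$ exactly when $\omega$ satisfies $\rho$. Conditioned on a table with at most $P$ facts about the injection at length $\lambda$:

- an unlisted $v$ of length $\lambda$ has an image that is uniform among the unlisted strings of length $3\lambda$;
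- an unlisted $h$ of length $3\lambda$ is an envelope with probability at most $2^\lambda/(2^{3\lambda}-P)$, provided $P<2^{3\lambda}$;
- unlisted cells are uniform and independent.

### 2.3 How much cryptography does arity one allow?

In *witness encryption* (Garg, Gentry, Sahai, & Waters, 2013), a bit is encrypted under a circuit $C$. Any satisfying input of $C$ permits decryption, and the bit is hidden if $C$ is unsatisfiable. *Fully homomorphic encryption* (Gentry, 2009) is public-key encryption in which anyone can apply a circuit to encrypted bits. The resulting ciphertext has a length that does not depend on the circuit.

**Theorem 2** There is an interface $M_0$ of arity one such that, for almost every $\omega$, the following exist relative to $O(M_0,\omega)$ and are secure against polynomial-size oracle circuits: one-way functions, witness encryption for circuits with oracle gates, and public-key fully homomorphic encryption for circuits without oracle gates.

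PROOF: Write $\langle C,r\rangle$ for the string consisting of a 0, a self-delimiting description of $C$, and $r$. Let $F_C$ map $\langle C,r\rangle$ to $r$, and every other content to a fixed failure symbol.

On input $(h,C,w)$, the interface evaluates $C(w)$. If the value is 1, it executes $\mathrm{PEEK}(F_C;h)$. Oracle gates in $C$ are evaluated recursively. We encode circuits so that the queries at their gates have total length less than the description. The recursion therefore has linearly many calls, and $M_0$ runs in polynomial time.

For witness encryption, first encapsulate a uniform $r\in\{0,1\}^n$ as $\pi(\langle C,r\rangle)$. A satisfying input of $C$ releases $r$. In the *inversion experiment*, an adversary receives this envelope. It succeeds if it outputs $r$ and no PEEK with $F_C$ has been executed. When $C$ is unsatisfiable, the second condition is automatic.

For homomorphic encryption, the secret key is $v=1r$ for uniform $r\in\{0,1\}^n$, and the public key is $h=\pi(v)$. A ciphertext $(\nu,a)$ represents the bit $a\oplus G(h,\nu)$, which the key holder obtains by UNMASK. To apply a circuit $E$ to ciphertexts $(\nu_i,a_i)$, call MASK with
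$$F(g_1,\dots,g_j)=E(a_1\oplus g_1,\dots,a_j\oplus g_j).$$
To encrypt a bit, call MASK with the corresponding constant circuit and $n$ random bits of padding. Decryption is always correct, and every ciphertext has length $|h|+1$. In the *guessing experiment*, an adversary receives $h$ and an encryption of a uniform bit, and succeeds if it guesses the bit.

Let $Q=\lceil 2^{n/10}\rceil$. Fix $C$ and an adversary, each with a description of length at most $Q$, such that the adversary touches at most $Q$ locations. Repeat an experiment $3Q^2$ times with the same random $\omega$. We bound the chance of success in one repetition, conditioned on the table of the earlier ones. That table has $O(Q^3)$ facts.

For inversion, let $V$ be the set of unlisted strings $\langle C,r'\rangle$ with $|r'|=n$. The challenge content is in $V$ except with probability $O(Q^32^{-n})$. Condition further on $G$, on $H$, on $\pi$ outside $V$, and on the set $\pi(V)$. What remains is a uniform bijection from $V$ to $\pi(V)$. Without a PEEK with $F_C$, the adversary learns about this bijection only by sealing. Hence it succeeds with probability $O(Q^32^{-n})$.

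For guessing, the same argument shows that, except with probability $O(Q^32^{-n})$, the key $v$ is unlisted and the adversary never seals it. Then no cell belonging to $h$ is initially listed, and such cells are read only by MASK. Except with probability $O(Q^22^{-n})$, each distinct MASK on $h$ produces a $\nu$ that has not been mentioned before, so that its output bit is uniform. The adversary's view is then independent of the plaintext unless it repeats the challenge instruction, which requires guessing the padding. Hence it succeeds with probability at most $1/2+O(Q^32^{-n})$.

By Lemma 8 in the Appendix, the states $\omega$ for which the success probability exceeds the relevant bound by $1/Q$ have measure at most $(1+1/Q)^{-3Q^2}\le2^{-3Q}$. There are at most $2^{2Q+2}$ choices of $C$ and the adversary. By the Borel–Cantelli lemma, for almost every $\omega$ and all large $n$, every such adversary inverts with probability $O(1/Q)$ and guesses with advantage $O(1/Q)$.

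This proves the security of the homomorphic scheme. Taking $C$ to be constantly false gives the one-way function $r\mapsto\pi(\langle C,r\rangle)$. Finally, Goldreich and Levin (1989) give a black-box reduction from recovering $r$ to predicting its inner product modulo 2 with a public random string. Adding that inner product to the message bit therefore gives witness encryption. ■

Theorems 1 and 2 give the oracle described in the abstract. Learning is not trivial relative to this oracle. One-way functions yield pseudorandom functions by relativizing constructions (Håstad, Impagliazzo, Levin, & Luby, 1999; Goldreich, Goldwasser, & Micali, 1986), so some concept classes cannot be learned even without noise.

## 3. Efficient *pac*-identification in the presence of noise

Fix an interface $M$ of arity $k$. A *predictor* $A$ is a randomized oracle circuit that takes $m$ examples and an instance $x$, and outputs a bit. Its error $\operatorname{err}(A)$ is the probability that this bit differs from $f(x)$, when the examples are noise-free and all instances are drawn independently from $D$.

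We say that $A$ has *size at most $N$* if its description length and its number of inputs are at most $N$, and if the following holds for every input and every $\omega$. Its evaluation, including the work of $M$, takes at most $N$ steps and touches at most $N$ locations, each of which can be written in $N$ bits.

We describe a procedure $B$ that receives $A$, $N$ and $\eta_b$, sees only noisy examples, and nearly matches the error of $A$. Throughout, $N$ is at least $k$ and larger than a suitable absolute constant.

### 3.1 Motivation for the procedure $B$

The procedure maintains a *forecast* $\mu(x)\in[0,1]$ of the label of each instance. Let $\bar\mu(x)$ be 1 if $\mu(x)\ge1/2$, and 0 otherwise. If the labels were really independent coin flips with biases $\mu(x)$, no predictor could do better than $\bar\mu$. So if $A$ does better, it distinguishes the true labels from such coin flips, and a hybrid argument yields a correction to $\mu$.

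The correction depends on the true labels of many other instances, which we do not have. There are exponentially many candidates for those labels. This is no statistical obstacle, since the number of noisy examples needed to compare candidates is only logarithmic in their number. That is the content of Theorem 2 of Angluin and Laird (1988). The obstacle is that each candidate calls for its own oracle queries.

We therefore replace $A$ by a distinguisher whose instructions do not depend on the labels being tested. We run $A$ many times on labels drawn from the forecast and keep a record of what the oracle says. We then call a labeling *promising* if the record leaves some chance, even an exponentially small one, that $A$ does well on it. A labeling on which $A$ really does well will be promising. The main work is to show that labelings drawn from the forecast usually are not, and this is where the bound on arity is used.

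### 3.2 Concise description of $B$

The parameters are
$$
\begin{aligned}
&\alpha=1/N,\qquad s=N^6,\qquad \gamma=N^{-7},\qquad L=N^8,\qquad R=N^9,\\
&c=8k+4,\qquad \tau=N^{-8c},\qquad T=N^{10}/\tau,\qquad \lambda_0=\lceil\log_2(TN^3)\rceil .
\end{aligned}
$$
All forecast values will be multiples of $\gamma$.

Consider a *pool* $W=(x_1,\dots,x_s)$ of instances with forecasts $\mu_1,\dots,\mu_s$. For a labeling $b\in\{0,1\}^s$, let $d(b)$ be the fraction of indices with $b_i\ne\bar\mu_i$. We write $b\sim\mu$ when the $b_i$ are independent with means $\mu_i$.

A *trial with labels $b$* chooses distinct indices $i_0,\dots,i_m$ uniformly. It runs $A$ on the examples $(x_{i_1},b_{i_1}),\dots,(x_{i_m},b_{i_m})$ and the instance $x_{i_0}$. It *succeeds* if the output is $b_{i_0}$. A *$\mu$-trial* draws a fresh $b\sim\mu$ and performs a trial with these labels. It draws each label by comparing $\mu_i/\gamma$ with a uniform integer in $\{1,\dots,1/\gamma\}$, so the distribution of its coins does not depend on $\mu$.

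*Table 1. The audit of $(A,W,\mu)$.*

1. Seal every string of length at most $\lambda_0$.
2. Perform $T$ independent $\mu$-trials.
3. For each touched cell $G(h,\nu)$ such that $h$ has been returned by some $\mathrm{SEAL}(v)$, execute $\mathrm{UNMASK}(v,\nu)$.
4. Output the *record* $K$, consisting of the coins and all instructions with their results.

Given $K$, imagine drawing a hidden state conditioned on producing $K$, and performing $R$ independent trials with labels $b$ in that one state. We call $b$ *promising* if
$$\Pr[\text{all $R$ trials succeed}\mid K]>(1-d(b)+2\alpha)^R. \tag{1}$$
This condition involves no further access to the actual hidden state. It is decidable in polynomial space (Lemma 9).

A *frame* $\Gamma$ consists of a uniform position $j\le s$, independent instances from $D$ for the other $s-1$ positions, and coins for an audit. Given the forecast function $\mu$, a frame and a labeling $b$ define a *correction* $g_{\Gamma,b}$, with values in $\{-1,0,1\}$. To compute $g_{\Gamma,b}(x)$, put $x$ in position $j$ and run the audit with the coins of the frame. Then set
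$$g_{\Gamma,b}(x)=\mathbf 1[b^{j\leftarrow1}\text{ is promising}]-\mathbf 1[b^{j\leftarrow0}\text{ is promising}],$$
where $b^{j\leftarrow y}$ is $b$ with its $j$th label set to $y$. A single audit determines $g_{\Gamma,b}(x)$ for all $b$.

*Table 2. The procedure $B$.*

1. For each multiple $\eta'$ of $\theta\gamma/4$ in $[0,\eta_b]$, start from $\mu\equiv0$ and perform at most $N^{14}+1$ rounds of the following.
   - 1.1 Draw $N^8$ frames and $\lceil N^{21}/\theta^2\rceil$ fresh noisy examples $(x,y)$. Run the audit for each frame and each of these $x$.
   - 1.2 Among these frames and all $b$, find the correction $g$ that maximizes the sample average of
   $$\Big(\frac{y-\eta'}{1-2\eta'}-\mu(x)\Big)\,g(x). \tag{2}$$
   - 1.3 If the maximum is below $3\gamma/2$, end the rounds for this $\eta'$. Otherwise replace $\mu$ by $\mu+\gamma g$, truncated to $[0,1]$.
2. Draw $\lceil N^4/\theta^3\rceil$ fresh noisy examples. Among the final functions $\bar\mu$, one for each $\eta'$, output one with the fewest disagreements.

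The procedure uses $O(N^{42}/\theta^3)$ examples, and an audit takes time $N^{O(k)}$. Step 1.2 is a polynomial-space computation on the records, so the oracle can perform it.

A forecast is stored as its list of corrections, each with the forecast values that the instances of its frame had at the time. Evaluating the forecast at a point then takes one audit per correction. Thus $B$ runs in time $N^{O(k)}\theta^{-O(1)}$, and its output can be evaluated in time $N^{O(k)}$.

### 3.3 Proof of correctness of $B$

Call a labeling $b$ *winning* if a trial with labels $b$, in the actual state $\omega$, succeeds with probability at least $1-d(b)+4\alpha$. Call an audit *good* if

- every winning labeling is promising, and
- a labeling $b\sim\mu$ is promising with probability at most $\alpha$.

**Lemma 1** For almost every $\omega$ there is an $N_0$ with the following property. For all $N\ge N_0$, all $A$ of size at most $N$, all pools, and all forecasts with values that are multiples of $\gamma$, the audit is good with probability at least $1-\alpha$ over its coins.

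We prove this in Section 4. For the rest of this section, fix such an $\omega$ and let $N\ge N_0$. Define the *gain* of a correction $g$ to be $\mathbb E_D[(f(x)-\mu(x))g(x)]$.

**Lemma 2** If $\operatorname{err}(\bar\mu)\ge\operatorname{err}(A)+10\alpha$, then with probability at least $\gamma$ a random frame has a correction of gain at least $2\gamma$.

PROOF: Draw the pool from $D^s$, and let $b^*$ be its true labeling. Consider the success probability of a trial with labels $b^*$, minus $1-d(b^*)$. This quantity is at most 1, and its mean is $\operatorname{err}(\bar\mu)-\operatorname{err}(A)\ge10\alpha$. So $b^*$ is winning with probability at least $6\alpha$. By Lemma 1 it is promising with probability at least $5\alpha$, whereas $b\sim\mu$ is promising with probability at most $2\alpha$.

Let $p_j$ be the probability of a promising labeling when the first $j$ labels are true and the rest are drawn from $\mu$. Then $p_s-p_0\ge3\alpha$. The audit does not depend on the labeling being tested, so
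$$p_j-p_{j-1}=\mathbb E\big[(f(x_j)-\mu(x_j))\,g_{\Gamma,b}(x_j)\big].$$
Here $\Gamma$ has position $j$, and $b$ carries the hybrid labels at the other positions. Both are independent of $x_j$.

Averaging over $j$, the largest gain available in a random frame has mean at least $3\alpha/s=3\gamma$. Since gains are at most 1, the lemma follows. ■

**Theorem 3** Let $M$ have arity $k$. For almost every $\omega$ and all sufficiently large $N$, the following holds for every predictor $A$ of size at most $N$, every $f$ and $D$, and all $\eta\le\eta_b<1/2$. With probability at least $1-2^{-N/2}$, procedure $B$ outputs a hypothesis of error at most $\operatorname{err}(A)+11/N$. It uses $O(N^{42}/\theta^3)$ noisy examples and time $N^{O(k)}\theta^{-O(1)}$.

PROOF: Consider a guess with $|\eta'-\eta|\le\theta\gamma/4$. Three kinds of failure are possible: an estimate may be inaccurate, a round may draw no useful frame, or the final selection may be poor.

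For the first, note that
$$\mathbb E\Big[\frac{y-\eta'}{1-2\eta'}\,\Big|\,x\Big]=f(x)+\frac{(\eta-\eta')(1-2f(x))}{1-2\eta'} .$$
Hence the mean of (2) is within $\gamma/4$ of the gain. The quantity (2) lies in $[-1/\theta,1/\theta]$. A round has at most $N^82^s$ corrections, and they are independent of its noisy examples. By Lemma 7, all their sample averages are within $\gamma/2$ of their gains, except with probability $2N^82^se^{-N^7/32}\le2^{-N}$.

For the second, suppose the hypothesis of Lemma 2 holds in some round. The probability that none of its frames has a correction of gain at least $2\gamma$ is at most $(1-\gamma)^{N^8}\le e^{-N}$.

Suppose neither failure occurs in any round. Each correction that is applied has gain at least $\gamma$. It therefore reduces $\mathbb E(f-\mu)^2$ by at least $2\gamma^2-\gamma^2=\gamma^2$, and truncation can only reduce it further. So at most $N^{14}$ corrections are applied, and the rounds end through the test in step 1.3. At that point no available correction has gain $2\gamma$ or more, whence $\operatorname{err}(\bar\mu)<\operatorname{err}(A)+10\alpha$.

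For the third, a hypothesis $f'$ disagrees with a noisy example with probability $\eta+(1-2\eta)\operatorname{err}(f')$. There are at most $3N^7/\theta$ hypotheses in step 2. By Lemma 7, all their observed rates are within $\theta\alpha/2$ of the true rates, except with probability $(6N^7/\theta)e^{-N^2/(2\theta)}\le2^{-N}$. The selected hypothesis is then within $\alpha$ of the best.

The total failure probability is at most $(N^{14}+1)(2^{-N}+e^{-N})+2^{-N}\le2^{-N/2}$. ■

PROOF OF THEOREM 1: Suppose the noise-free learner uses at most $m_0\ge1$ examples for tolerance $\epsilon$ and confidence parameter $\delta/3$. Put $\epsilon'=\delta/(3m_0)$.

Let $A$ run the learner with both parameters equal to $\epsilon'/3$ and evaluate the resulting concept. We cut off both computations at their polynomial time bounds, so that $A$ is defined for all inputs and all hidden states. Then $\operatorname{err}(A)\le2\epsilon'/3$.

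Choose a polynomially bounded $N$ that exceeds $N_0$, $33/\epsilon'$ and the size of $A$. By Theorem 3, with probability at least $1-\delta/3$, procedure $B$ returns a hypothesis of error at most $\epsilon'$. Use it to label $m_0$ fresh instances. All these labels are correct except with probability $\delta/3$. Run the noise-free learner on them, and output the concept it names.

The total failure probability is at most $\delta$. The learner was required to succeed only on the distribution $D$ itself, which proves the last assertion of the theorem. ■

## 4. Why audits are good

We now prove Lemma 1. Fix $A$, $W$ and the forecasts. Until the end of the section, both $\omega$ and the coins of the audit are random.

### 4.1 Winning labelings are promising

**Lemma 3** The probability that some labeling is winning but not promising is at most $2^{s-L}$.

PROOF: Condition on $K$, and let $b$ be a labeling that is not promising. By (1) and Lemma 8, it is winning with conditional probability at most
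$$\Big(\frac{1-d(b)+2\alpha}{1-d(b)+4\alpha}\Big)^R\le(1-\alpha)^R\le2^{-L}.$$
Sum over $b$. ■

### 4.2 What the record leaves unknown

Let $\rho$ be the table of the audit. Step 1 determines $\pi$ at all lengths $\lambda\le\lambda_0$, and we regard all facts at those lengths as part of $\rho$.

Let $\Phi$ be the set of envelopes that were submitted to PEEK or MASK but never returned by SEAL. Because of step 3, the record $K$ determines all of $\rho$ except the contents of the envelopes in $\Phi$ and the values of the listed cells $G(h,\cdot)$ with $h\in\Phi$.

A *rival* is any table $\rho'$ that the audit could have while producing the same record, including $\rho$ itself. The distribution of the state given $K$ is a mixture of its distributions given the rivals.

A location is *old* if it is a string $v$ sealed in the audit, a string $h$ listed in $\rho$, or a cell listed in $\rho$. Otherwise it is *new*. This distinction is the same for all rivals, and no new location was touched in the audit.

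A *reference trial* is a trial performed in a fresh state drawn conditioned on $\rho$. For an assignment $u$ of contents to some strings, let $Z_u$ be the event that a trial executes a PEEK on envelopes whose result would change if the arguments in the domain of $u$ had the contents assigned by $u$.

**Lemma 4** Except with probability $2^{1-L}$, the following all hold.

(a) $|\Phi|\le L$.

(b) A reference $\mu$-trial touches any given new location with probability at most $\tau$.

(c) If $u$ is the assignment of contents to $\Phi$ made by a rival, then $Z_u$ has probability at most $\tau$ in a reference $\mu$-trial.

PROOF: Each member of $\Phi$ was unlisted when it was first submitted, and so has length greater than $3\lambda_0$. Given the table so far, such a string is an envelope with probability at most $2^{-\lambda_0}$. There are at most $TN$ submissions of unlisted strings. Hence (a) fails with probability at most $(TN2^{-\lambda_0})^L\le2^{-L}$.

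Now consider the events of touching a given location, and the events $Z_u$ for which the domain of $u$ has at most $L$ strings, each of length at most $N$. There are at most $2^{3NL}$ of these events. Write $p_\omega(Z)$ for the probability of $Z$ in a $\mu$-trial in state $\omega$.

Let $\mathcal E$ be the event that one of them has $p_\omega(Z)\ge\tau/2$ and yet occurs in none of the $T$ trials of the audit. The trials are independent given $\omega$, so
$$\Pr[\mathcal E]\le2^{3NL}e^{-\tau T/2}.$$

The coins and $\rho$ determine which events occurred. Suppose some $Z$ did not occur but has reference probability greater than $\tau$. That probability is the conditional mean of $p_\omega(Z)$, so $\mathcal E$ has conditional probability at least $\tau/2$. The supposition therefore holds with probability at most
$$(2/\tau)\,2^{3N^9}e^{-N^{10}/2}\le2^{-L}.$$

The events in (b) did not occur in the audit. Neither did those in (c), since a rival reproduces every recorded result. When (a) holds, all of them are among the events considered. ■

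### 4.3 Most labelings keep rare events rare

Fix a record and a table that satisfy Lemma 4. We next split each event in (c) into pieces with short descriptions.

Let $J\subseteq\Phi$ have between 1 and $k$ elements, and let $u$ be the assignment of contents to $J$ made by some rival. Let $Z_{J,u}$ be the event that a trial executes a PEEK on envelopes such that the set of its arguments lying in $\Phi$ is exactly $J$, and its result would change under $u$. This event is contained in the event of (c) for that rival.

Call these events, and the events of touching a given new location, *rare*. Each has probability at most $\tau$ in a reference $\mu$-trial. Their number is at most $2^{2Nk}+2^{N+1}\le2^{3N^2}$.

A labeling $b$ is *typical* if, in a reference trial with labels $b$,

- every rare event has probability at most $4N^{-c}$, and
- the probability of success is at most $1-d(b)+\alpha$.

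**Lemma 5** A labeling $b\sim\mu$ is typical with probability at least $1-\alpha$.

PROOF: Fix a rare event $Z$, and put $t=4N^2$. Draw one labeling $b\sim\mu$ and perform $t$ reference trials with it, each in its own fresh state.

Condition on the trials before a given one, and on the labels at the set $U$ of indices they used. We have $|U|\le tN$. The index set $I$ of the given trial meets $U$ in $c$ or more places with probability at most $(tN^2/s)^c\le N^{-c}$.

For any other choice of indices, we have conditioned on fewer than $c$ of the labels that the trial uses. Each possible value of a label has probability at least $\gamma$. So the conditioning multiplies the probability of $Z$ by at most $\gamma^{-c}$. Altogether, $Z$ occurs with conditional probability at most
$$N^{-c}+\gamma^{-c}\tau=2N^{-c}.$$
By Lemma 8, the labelings that give $Z$ probability above $4N^{-c}$ have measure at most $2^{-t}$. Summing over the rare events gives $2^{-N^2}$.

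For the second condition, observe that in a reference $\mu$-trial with given indices, the prediction is independent of $b_{i_0}$. The probability of success is therefore at most
$$\frac1s\sum_i\max(\mu_i,1-\mu_i)=1-\mathbb E\,d(b).$$
Thus the success probability with labels $b$, plus $d(b)$, has mean at most 1. Changing one label changes this sum by at most $2N/s$. By Lemma 7, it exceeds $1+\alpha$ with probability at most $e^{-N^2/2}$. ■

**Lemma 6** A typical labeling is not promising.

PROOF: Let $b$ be typical and let $\rho'$ be any rival. Perform $R$ trials with labels $b$ in one state drawn conditioned on $\rho'$. Condition on the trials before a given one, and let $\sigma$ be the set of at most $RN$ facts that they added to $\rho'$.

We couple the given trial, whose state is conditioned on $\rho'\cup\sigma$, with a reference trial, so that their results differ with probability at most $\alpha$. The given trial then succeeds with conditional probability at most $1-d(b)+2\alpha$. Multiplying over the $R$ trials and averaging over rivals shows that (1) fails.

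Call a location *special* if it occurs in a fact of $\sigma$, or if it is the content of a member of $\Phi$ under $\rho$ or under $\rho'$. Every special location is new, and there are at most $2RN+2L$ of them. Let $u$ be the assignment of contents to $\Phi$ made by $\rho'$.

We abandon the coupling if the reference trial touches a special location, or if one of the events $Z_{J,u|_J}$ occurs in it. Because the arity is $k$, there are at most $L^k$ such sets $J$. Since $b$ is typical, the probability of abandoning for these reasons is at most
$$4N^{-c}(2RN+2L+L^k)\le20N^{-2}\le\alpha/2. \tag{3}$$

Give the two trials the same indices and coins, and reveal both states as they are touched. We maintain that the results so far agree, and that the facts added in the two trials agree apart from the values of cells $G(h,\cdot)$ with $h\in\Phi$. Apart from those due to step 1 of the audit, each table has at most $3TN$ facts. Consider the next operation, assuming it touches no special location.

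*Sealing $v$.* If $v$ is old or was sealed earlier in the trial, the results agree. Otherwise $v$ is unlisted in both tables and has length $\lambda>\lambda_0$. Each result is then within statistical distance $3TN2^{-3\lambda}$ of uniform. We can make them equal except with probability $2^{-\lambda_0}$.

*Submitting $h$ as an envelope.* If $h$ is old or was listed earlier in the trial, it has the same status in both tables. If it is an envelope outside $\Phi$, it also has the same content. Otherwise $h$ is unlisted in both. It is then an envelope in neither state, except with probability $2^{-\lambda_0}$.

*The result of a PEEK.* Only contents of members of $\Phi$ can differ. If the results differ, then one of the events $Z_{J,u|_J}$ has occurred.

*Reading a cell of $H$, or a cell $G(h,\cdot)$ with $h\notin\Phi$.* Either the cell has the same value in both tables, or it is unlisted in both. In the second case we give it a common fresh value.

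*Reading cells $G(h,\cdot)$ with $h\in\Phi$.* The instruction must be some $\mathrm{MASK}(h,z)$, since UNMASK would seal a special location. If the same instruction was executed in the audit or earlier in the trial, both trials repeat its common result. Otherwise $H(h,z)$ is unlisted in both tables and receives a common uniform value $\nu$, of length greater than $3\lambda_0$. Except with probability $2^{-\lambda_0}$, the cell $G(h,\nu)$ is unlisted in both tables and is not an input of this instruction. The returned bit is then uniform in both trials, and we make the two bits equal.

We abandon the coupling in the exceptional cases as well. They contribute at most $N2^{-\lambda_0}\le\alpha/2$. Together with (3), this gives the required bound. ■

PROOF OF LEMMA 1: By Lemmas 3–6, for fixed $A$, pool and forecasts, the audit fails to be good with probability at most $2^{s+1-L}$. By Markov's inequality, the states in which it fails with probability above $\alpha$ over the coins have measure at most $N2^{s+1-L}$.

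The number of choices of $A$, pool and forecasts is at most
$$2^{N+1}\,2^{Ns}\,(N^7+1)^s\le2^{3N^7}.$$
Since $L=N^8$, the union of the exceptional sets has measure at most $2^{-N}$. The Borel–Cantelli lemma completes the proof. ■

This last union bound covers every pool. That is why the target and the distribution may depend arbitrarily on the oracle.

## 5. How hard is noise when the arity is large?

The arity entered the proof only through the term $L^k$ in (3). The resulting dependence on $k$ is real.

**Theorem 4** Let $k(n)\le n$ be a positive integer function computable in time polynomial in $n$. There are an interface, whose PEEK instructions at parameter $n$ have at most $k(n)$ arguments, and a concept class defined from its oracle, with the following properties.

(a) Without noise, the class is efficiently *pac*-identifiable, using $O((nk(n)+\log(1/\delta))/\epsilon)$ examples and at most one oracle query.

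(b) Fix $0<\eta<1/2$ and an integer $a\ge1$ such that $k(n)\ge a+3$ for infinitely many $n$. For almost every $\omega$, no learner achieves $\epsilon=1/n$ and $\delta=1/2$ at noise rate $\eta$ for all large $n$ in time $O(n^a)$, with hypotheses of any form that can be evaluated in time $O(n^a)$.

In particular, if $k(n)$ is unbounded, the class is almost surely not efficiently *pac*-identifiable with noise.

PROOF: Write contents of length $2n+1$ as $(\kappa,y,r)$, where $|\kappa|=|r|=n$ and $y$ is a bit. Instances have length $6n+3$. The interface offers two services, each implemented by one PEEK.

- $\mathrm{TEST}(\kappa,h)$ tells whether $h$ is an envelope whose content begins with $(\kappa,1)$.
- REVEAL takes $k=k(n)$ distinct strings. It returns $\kappa$ if all are envelopes whose contents begin with the same pair $(\kappa,1)$, and otherwise fails.

The class consists of the functions $f_\kappa=\mathrm{TEST}(\kappa,\cdot)$ and the sets of fewer than $k$ instances.

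For (a), if the sample has $k$ distinct positive instances, REVEAL identifies the target. Otherwise output the set of positive instances. The output is a consistent member of a class of size $2^{O(nk)}$. A concept of error above $\epsilon$ is consistent with $m$ examples with probability at most $e^{-\epsilon m}$, and a union bound gives (a).

For (b), take a large $n$ with $k\ge a+3$, and choose $\kappa$ uniformly. Let $D$ produce $\pi(\kappa,y,r)$, with $r$ uniform and $\Pr[y=1]=4/n$. Run the learner. Then evaluate its hypothesis separately on $n$ test instances, generated in the same way but with $y$ a fair bit.

A hypothesis of error at most $1/n$ under $D$ has error at most $1/4$ conditioned on either label. It therefore classifies two thirds of the test instances correctly with probability $1-o(1)$. The whole experiment touches $Q=O(n^{a+1})$ locations.

Compare this with an ideal experiment in which all instances, and the results of sealing new contents of length $2n+1$, are independent uniform strings. Other strings of length $6n+3$ are reported not to be envelopes. Every TEST or REVEAL involving an instance gets a negative answer. The two experiments can be coupled to agree unless one of the following occurs in the ideal one.

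- Two of the random strings coincide, an unlisted envelope is guessed, or a computation names a test instance it was not given. This has probability $O(Q^22^{-n})$.
- A SEAL or TEST made by the learner or the hypothesis uses $\kappa$. This has probability at most $Q2^{-n}$.
- A REVEAL is applied to $k$ distinct positive instances.

In the last case, at least $k-1$ of the instances are training instances, unless the first case has occurred. In the ideal experiment, the queries depend on the true training labels only through the noisy ones. Given the noisy labels, the true labels are independent, and each is positive with probability at most $4/(\eta n)$. So the last case adds at most $Q\,(4/(\eta n))^{k-1}=o(1)$.

In the ideal experiment the predictions are independent of the test labels, so two thirds of them are correct with probability $o(1)$. The same is therefore true of the real experiment, averaged over $\omega$. Hence the measure of the states in which the learner meets its guarantee at $n$ tends to zero along infinitely many $n$. There are only countably many learners and evaluation algorithms, and (b) follows. ■

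## 6. Remarks

Relative to the oracles studied here, the cost of noise is governed by how many hidden values can be examined together. If an oracle combines only a bounded number, experiments with forecast labels reveal enough to correct the forecast. If it can combine more and more, it can withhold a key until many correct labels are presented at once.

These results do not decide Angluin and Laird's question without an oracle, where the answer is presumably yes. Our oracles decide PSPACE, and so make noisy parities easy. What the results show is that a positive answer cannot be derived from the primitives of Theorem 2, even all together, by an argument that holds relative to every oracle.

Two restrictions of the model matter. An interface cannot seal a value without disclosing it, and PEEK applies only circuits without oracle gates. The model is therefore not meant to capture generic groups or the obfuscation of oracle circuits. We have also not treated trapdoor permutations. It would be interesting to know whether the hardness of factoring, or the decisional Diffie–Hellman assumption, implies a positive answer. Finally, we have made no attempt to reduce the exponents in Theorem 3.

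## Appendix: Bounding lemmas

The first lemma is the inequality of McDiarmid (1989). Its special case for averages is due to Hoeffding (1963).

**Lemma 7** Let $Y$ be a function of $t$ independent variables, and suppose that changing any one of them changes $Y$ by at most $\Delta$. Then for $\zeta>0$,
$$\Pr[Y\ge\mathbb EY+\zeta]\le e^{-2\zeta^2/(t\Delta^2)}.$$
In particular, an average of $t$ independent variables, each lying in an interval of length $\ell$, differs from its mean by $\zeta$ or more with probability at most $2e^{-2t\zeta^2/\ell^2}$.

**Lemma 8** Let $X$ be a random variable, and let an experiment succeed with probability $p(X)$ given $X$. Suppose that $t$ repetitions, independent given $X$, all succeed with probability at most $p_0^t$. Then for $p_1>0$,
$$\Pr[p(X)\ge p_1]\le(p_0/p_1)^t.$$

PROOF: The probability that all repetitions succeed is $\mathbb E[p(X)^t]$. Apply Markov's inequality. ■

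**Lemma 9** Given $A$, the pool, the forecasts, a record $K$ and a labeling $b$, condition (1) can be decided in space polynomial in the length of these data.

PROOF: The record fixes $\pi$ at lengths up to $\lambda_0$, and we condition on those values. The left side of (1) is then a ratio of two sums. The denominator is the total probability of the tables that produce $K$. The numerator is the average, over the coins of the $R$ trials, of the total probability of the tables that produce $K$ followed by $R$ successes.

Each table has at most $3TN$ further facts, each of length $O(N)$. We can enumerate the candidates, and check by simulation whether each is exactly the table of such a computation. Any quantified Boolean formulas that arise are evaluated in polynomial space.

Write $(X)_j=X(X-1)\cdots(X-j+1)$. At length $\lambda$, a consistent set of $i$ values of $\pi$ and $j$ non-envelopes has probability
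$$\frac{(2^{3\lambda}-2^\lambda)_j}{(2^{3\lambda})_{i+j}},$$
and each cell contributes a power of $1/2$. The probabilities of the tables therefore have a common denominator of polynomial length, namely a power of two times $\prod_{\lambda_0<\lambda\le N}(2^{3\lambda})_{3TN}$. Both sums, and the comparison in (1), can thus be computed exactly in polynomial space. ■
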